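# Exact All Pairs Shortest Paths in the Hybrid Network Model without Token Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\mathsf{HYBRID}$ model, $n$ nodes communicate without restriction along the edges of a graph $G$. In addition, each node can exchange $O(\log n)$ short messages per round with arbitrary nodes. Kuhn and Schneider [PODC '20] proved that exact all pairs shortest paths (APSP), on undirected graphs with polynomially bounded positive integer weights, can be computed in this model in $\widetilde O(\sqrt n)$ rounds with high probability. Their proof rests on a token routing protocol built from ruling sets, helper sets and hash functions of limited independence.

We give a short, self-contained proof of their theorem, with the explicit bound of $O(\sqrt n\log n)$ rounds. Our algorithm communicates only by local flooding and by sending single messages to uniformly random nodes. The proof has two steps. First, for every pair of nodes, the one with the larger neighborhood learns their distance. Second, this one-sided knowledge suffices: each node reports its estimates to $\lceil\sqrt n\rceil$ random nodes, and one more flooding gives every node all of its distances.

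## 1 Introduction

Many networks offer their participants two ways to communicate. A phone can send large amounts of data to nearby devices over a direct radio link, and it can reach any other phone, at a much lower rate, through a base station. Distances in the local network are a natural test of what the two channels achieve together. They depend on remote parts of the network, and a full table of them is too large to fetch quickly over the narrow channel.

*The Hybrid Network Model.* We use the $\mathsf{HYBRID}$ model of Augustine et al. [2], in the same form as Kuhn and Schneider [5]. The nodes of a graph $G=(V,E)$ have identifiers $1,\dots,n$. Each node knows $n$ and its incident edges, has private random bits, and may compute without restriction. In a synchronous round, a node may send a message of any size to each neighbor in $G$ (the *local* mode). It may also send and receive up to $\gamma\in\Theta(\log n)$ messages of $O(\log n)$ bits to and from arbitrary nodes (the *global* mode). If more than $\gamma$ global messages are addressed to one node in a round, some are lost.

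*Distance Computations in the $\mathsf{HYBRID}$ Model.* Augustine et al. [2] solved APSP exactly in $\widetilde O(n^{2/3})$ rounds, where $\widetilde O$ suppresses polylogarithmic factors. They also showed that $\Omega(\sqrt n/\log n)$ rounds are necessary. Kuhn and Schneider [5, Theorem 1.1] then obtained the nearly optimal bound $\widetilde O(\sqrt n)$.

In the algorithm of [5], each of about $\sqrt n$ sampled nodes must receive a message from every node of the network. This far exceeds the capacity of a single node, so each sampled node recruits helpers nearby. To keep the helper sets from overlapping too much, they are drawn from a clustering around a ruling set. Senders do not know these helpers, so messages are deposited at intermediate nodes, where the helpers request them. The intermediate nodes are chosen by a shared $\Theta(\log n)$-wise independent hash function. The whole construction is called *token routing*, and it is used together with the broadcast protocol of [2].

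### 1.1 Contributions

We show that the APSP theorem can be proved without solving this routing problem.

**Theorem 1.1** (cf. [5, Theorem 1.1]). *Let $G$ be an undirected graph with positive integer edge weights that are at most polynomial in $n$. For every constant $c>0$, there is a $\mathsf{HYBRID}$ algorithm that runs for $O(\sqrt n\log n)$ rounds and solves APSP on $G$ exactly with probability at least $1-n^{-c}$.*

Call the nodes within about $\sqrt n\log n$ hops of $v$ the *ball* of $v$. As in earlier work, we sample nodes with probability about $1/\sqrt n$, and the *label* of $v$ lists its hop-limited distances to the sampled nodes in its ball. Given the labels of the sampled nodes, a node $u$ needs only the label of $v$ to compute its distance to $v$. We combine this with two observations.

1. **The larger ball can receive the label of the smaller one.** A node whose ball has $b$ nodes has a label with about $b/\sqrt n$ entries. If all nodes send to random targets for $\widetilde O(\sqrt n)$ rounds, then a ball with $b$ nodes catches about $b/\sqrt n$ messages from *each* sender, up to a logarithmic factor. These quantities match, so at least one node of every pair learns their distance (Section 3.1).

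2. **One informed node per pair is enough.** If $v$ sends its estimate of $d(v,x)$ to $x$, then $x$ holds both estimates for this pair, and the smaller one is exact. Let $v$ do so for about $\sqrt n$ random nodes $x$. For every distant $u$, one of them lies near the start of a shortest $u$-$v$-path, where $u$ can reach it locally (Section 3.2).

The algorithm needs no ruling sets, clusters, helpers, hash functions, shared randomness or requests. Its analysis uses two elementary tail bounds, proved in Appendix A, and imports no result about distributed algorithms. We reprove only the APSP theorem of [5]. The token routing theorem and its other applications are outside the scope of this paper.

### 1.2 Related Work

*Shortest Paths in Hybrid Networks.* Hitting long shortest paths with a random sample is due to Ullman and Yannakakis [8]. Augustine et al. [2] brought the resulting skeleton graphs to the $\mathsf{HYBRID}$ model, and our way of computing a distance from labels is theirs. Similar labels appear in the distance oracles of [6]. Later APSP algorithms are deterministic [1, 4] or adapt to the topology [4], but they compute approximations. To our knowledge, the argument of [5] is the only previous proof of the $\widetilde O(\sqrt n)$ bound for exact weighted APSP.

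*Information Dissemination.* The broadcast protocol of [2] balances tokens by moving them to random nodes, in the spirit of Valiant and Brebner [9]. It then spreads random copies and collects them locally. We distribute the labels of the sampled nodes in this way and include the short proof of the case we need. Token routing was refined in [7, 4], still on the basis of helper sets and hashed intermediate nodes.

*Density-Aware Algorithms.* The work closest to ours is that of Censor-Hillel, Leitersdorf and Polosukhin [3]. They observed that denser neighborhoods catch more of a set of randomly scattered messages. In their *tiered oracles*, a skeleton node learns the edges of all skeleton nodes of comparable or smaller degree. Distances within the skeleton are then passed from higher to lower degree classes in $O(\log n)$ rounds of a simulated congested clique. Both simulations rely on token routing. They give exact distances to about $n^x$ random sources, for $0<x<1$, in $\widetilde O(n^{1/3}+n^{2x-1})$ rounds.

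Our Lemma 2.2 is a version of their scattering idea. We apply it to the balls and labels of *all* nodes of $G$, where it needs no routing layer. What we add is this application together with the one-step reduction of Lemma 3.3.

### 1.3 Preliminaries

*General Definitions.* Edge weights lie in $\{1,\dots,W\}$ with $W\le n^{O(1)}$. We write $d(u,v)$ for the least weight of a $u$-$v$-path, and $d_h(u,v)$ for the least weight of such a path with at most $h$ edges (*hops*). Either value is $\infty$ if there is no such path; $G$ need not be connected. Throughout,

$$q:=\lceil\sqrt n\,\rceil,\qquad \ell:=\lceil (c+4)\ln n\rceil,\qquad h:=q\ell .$$

We assume that $n$ exceeds a suitable constant, so that in particular $36\le\ell\le q$. Smaller instances are solved in $n\in O(1)$ local rounds.

The *ball* $B(v)$ is the set of nodes within $h$ hops of $v$, including $v$. For the analysis, fix in advance one shortest path $P_{uv}$ for every pair $\{u,v\}$ in the same component. The pair is *far* if $P_{uv}$ has more than $h$ hops. A far pair satisfies $|B(u)|,|B(v)|\ge h$. Every other pair satisfies $d_h(u,v)=d(u,v)$.

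*Problem Definition.* The APSP problem is solved when every node $u$ knows $d(u,v)$ for all $v\in V$.

*Probabilities.* For a sum $X$ of independent $0/1$ variables, we have (see Appendix A)

$$\mathbb P(X=0)\le e^{-\ell}\quad\text{if }\ \mathbb E(X)\ge\ell, \tag{1}$$

$$\mathbb P(X>3m)\le e^{-\ell}\quad\text{if }\ m\ge\max(\mathbb E(X),\ell). \tag{2}$$

We write "w.h.p." for a failure probability of $O(n^{-c-1})$. Since $e^{-\ell}\le n^{-c-4}$, the union bound shows that any $O(n^3)$ events of probability at most $e^{-\ell}$ are all avoided w.h.p. Every step of the algorithm uses fresh random bits, so we analyze it with the outcome of the earlier steps fixed.

## 2 Token Scattering

Our algorithms communicate through two operations.

- To **flood**, all nodes forward everything they know over all local edges for $h$ rounds. Afterwards, $u$ knows whatever any node of $B(u)$ knew before. In particular, it can compute $d_h(u,v)$ for all $v$.
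- To **push**, a node draws a target from $V$ uniformly and independently, and sends it one global message. A node pushes at most once per round.

**Fact 2.1.** *In $O(h)$ rounds of pushing, no message is lost w.h.p.*

*Proof.* In a given round, a given node is the target of at least $\gamma$ messages with probability at most $\binom n\gamma n^{-\gamma}\le 1/\gamma!$. For $\gamma\in\Theta(\log n)$ this is $n^{-\omega(1)}$. Take the union bound over nodes and rounds. ∎

From now on we analyze the execution in which all messages are delivered. By Fact 2.1, it coincides with the real execution w.h.p.

A *token* is a string of $O(\log n)$ bits. Suppose that every node $v$ holds a set $M_v$ of tokens. The following routine pushes these tokens without regard to who needs them. A node $u$ learns a token if any copy lands in $B(u)$, so nodes with larger balls can learn larger sets.

> **Algorithm 1** `Scatter`$(M)$, at node $v$
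>
> 1. For $3h$ rounds: if $M_v\neq\emptyset$, pick a token of $M_v$ uniformly at random (with replacement) and push it.
> 2. Flood.

**Lemma 2.2.** *Algorithm 1 takes $4h$ rounds. W.h.p., for all $u,v\in V$ with $|M_v|\le 3|B(u)|/q$, node $u$ learns all of $M_v$.*

*Proof.* Fix such $u,v$ and a token $t\in M_v$. In each round, independently, $v$ picks $t$ and sends it into $B(u)$ with probability

$$\frac1{|M_v|}\cdot\frac{|B(u)|}{n}\ \ge\ \frac{q}{3n}\ \ge\ \frac1{3q}.$$

The expected number of successes in $3h=3q\ell$ rounds is therefore at least $\ell$. By (1), token $t$ misses $B(u)$ with probability at most $e^{-\ell}$. If it reaches $B(u)$, the flooding brings it to $u$. There are $O(n^3)$ triples $(u,v,t)$. ∎

## 3 All Pairs Shortest Paths

Let every node join a set $S$ of *skeleton nodes* independently with probability $1/q$. The *label* of $v$ is the set of tokens

$$L_v:=\{\langle v,s,d_h(v,s)\rangle : s\in S\cap B(v)\}.$$

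We read each token as an undirected weighted edge between $v$ and $s$. The following standard properties are immediate from (1) and (2); the proof is in Appendix B.

**Lemma 3.1.** *W.h.p., the following hold.*

- *(a) On every path $P_{uv}$, any $h$ consecutive nodes include a skeleton node.*
- *(b) $|S|\le 3q$.*
- *(c) $|L_v|\le 3|B(v)|/q$ for every $v$ with $|B(v)|\ge h$.*

The exact algorithm of [2] delivers every label to every node, and this is its bottleneck. We scatter the labels and let each node work with those it happens to receive.

### 3.1 Informing One Node of Each Pair

Property (c) is precisely what Lemma 2.2 requires for $L_v$ to reach every node whose ball is at least as large as $B(v)$. The labels of skeleton nodes must also reach nodes with smaller balls. Together these labels contain only $O(n)$ tokens, so we first spread them evenly over the network and scatter them from there.

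> **Algorithm 2** `One-Sided-Distances`, at node $v$
>
> 1. Join $S$ with probability $1/q$. Flood, and compute $d_h(v,\cdot)$ and $L_v$.
> 2. For $3q$ rounds: if $v\in S$, push the next unsent token of $L_v$, if there is one. Let $R_v$ be the set of tokens that $v$ receives in this step.
> 3. Run `Scatter`$(R)$, then `Scatter`$(L)$.
> 4. Let $H_v$ be the weighted graph on $V$ formed by all label tokens that $v$ knows. For all $y\in V$, set $\delta_v(y):=\min\big(d_h(v,y),\ \operatorname{dist}_{H_v}(v,y)\big)$.

A finite value $\delta_v(y)$ is at most $n^2W$, so every estimate fits into a global message.

**Lemma 3.2.** *Algorithm 2 takes $9h+3q$ rounds. W.h.p.,*

$$\min\big(\delta_u(v),\delta_v(u)\big)=d(u,v)\qquad\text{for all }u,v\in V. \tag{3}$$

*Proof.* The first three steps take $h$, $3q$ and $8h$ rounds. The weight of every token is the weight of a path in $G$ between its endpoints, so no estimate is below the true distance. If $\{u,v\}$ is not far, then $d_h(u,v)=d(u,v)$ and (3) follows. It remains to treat far pairs. Assume that $S$ has the properties of Lemma 3.1.

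By (b), every label has at most $3q$ tokens. Hence Step 2 pushes every token of every $L_s$ with $s\in S$, and there are at most $9q^2\le 36n$ of these. Their targets are independent, and each node receives at most $36\le\ell$ of them in expectation. By (2), w.h.p. $|R_x|\le3\ell$ for all $x\in V$. Assume this, and assume that the conclusion of Lemma 2.2 holds for both calls in Step 3.

Now let $\{u,v\}$ be far, named so that $|B(u)|\ge|B(v)|\ge h$. Using $h=q\ell$ and (c), we get

$$|R_x|\le 3\ell\le \frac{3|B(u)|}{q}\ \text{ for all }x\in V,\qquad\quad |L_v|\le\frac{3|B(v)|}{q}\le\frac{3|B(u)|}{q}.$$

Thus $u$ learns all sets $R_x$, and with them all $L_s$ for $s\in S$. It also learns $L_v$, and it knows $L_u$.

Cut $P_{uv}$ at all of its inner nodes that belong to $S$. By (a), each piece has fewer than $h$ inner nodes, and so at most $h$ hops. In particular, there are at least two pieces. Each piece is a shortest path, so a piece with endpoints $y,z$ has weight $d_h(y,z)$. The first piece therefore appears, with its weight, as a token in $L_u$. The last piece appears in $L_v$, and every other piece appears in the label of a skeleton node. All these tokens are edges of $H_u$, which gives $\delta_u(v)\le d(u,v)$. ∎

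### 3.2 Informing the Other Node

After Algorithm 2, a node $u$ with a small ball may still lack almost all of its distances. The nodes that know them cannot all write to $u$. However, a node $v$ only has to reach *some* node $x$ among the first $h$ nodes of the path from $u$ to $v$, and $q$ random attempts are enough for that. It does not matter which of $x$ and $v$ has the correct estimate of $d(x,v)$, because after one message $x$ has both.

> **Algorithm 3** `Complete-Distances`, at node $v$
>
> 1. For $q$ rounds: draw a uniformly random target $x$ and push $\langle v,\delta_v(x)\rangle$ to it.
> 2. For all $y\in V$, set $\delta'_v(y):=\min\big(\delta_v(y),\delta_y(v)\big)$ if $v$ received a message from $y$ in Step 1, and $\delta'_v(y):=\delta_v(y)$ otherwise.
> 3. Flood. For all $y\in V$, output
> $$\tilde d(v,y):=\min_{x\in B(v)}\big(d_h(v,x)+\delta'_x(y)\big).$$

**Lemma 3.3.** *Suppose that the nodes hold $O(\log n)$-bit estimates satisfying (3). Then Algorithm 3 takes $h+q$ rounds, and w.h.p. $\tilde d(u,v)=d(u,v)$ for all $u,v\in V$.*

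*Proof.* Step 1 takes $q$ rounds and Step 3 takes $h$ rounds. By (3), we always have $\delta'_x(v)\ge d(x,v)$, with equality if $v$ pushed to $x$. The triangle inequality gives $\tilde d(u,v)\ge d(u,v)$, which already settles pairs in different components.

Let $u,v$ be in the same component. If the pair is not far, then $v\in B(u)$. Since $\delta'_v(v)=0$ by (3), the term $x=v$ of the minimum equals $d_h(u,v)=d(u,v)$.

If the pair is far, consider the first $h$ nodes of $P_{uv}$, counted from $u$. The expected number of pushes from $v$ to these nodes is $qh/n\ge\ell$. By (1), one of them, say $x$, receives a push from $v$, except with probability $e^{-\ell}$. Then $x\in B(u)$, and

$$\tilde d(u,v)\le d_h(u,x)+\delta'_x(v)=d(u,x)+d(x,v)=d(u,v).$$

The union bound over at most $n^2$ ordered pairs finishes the proof. ∎

*Proof of Theorem 1.1.* Run Algorithm 2 and then Algorithm 3. This takes $10h+4q\in O(\sqrt n\log n)$ rounds, and every global message is a push of $O(\log n)$ bits. By Fact 2.1 and Lemmas 3.2 and 3.3, all outputs are correct except with probability $O(n^{-c-1})$. This is at most $n^{-c}$ for $n$ above a suitable constant. ∎

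## A Basic Probabilistic Bounds

Both bounds are textbook facts. Let $X$ be a sum of independent $0/1$ variables with means $p_i$.

*Proof of (1).* We have $\mathbb P(X=0)=\prod_i(1-p_i)\le e^{-\mathbb E(X)}\le e^{-\ell}$. ∎

*Proof of (2).* We have $\mathbb E(e^X)=\prod_i\big(1+(e-1)p_i\big)\le e^{2\mathbb E(X)}\le e^{2m}$. By Markov's inequality, $\mathbb P(X>3m)\le e^{2m-3m}\le e^{-\ell}$. ∎

## B Properties of the Skeleton

*Proof of Lemma 3.1.*

(a) A fixed set of $h$ nodes contains $h/q=\ell$ skeleton nodes in expectation. Apply (1) to each of the at most $n^3$ sets of $h$ consecutive nodes on the paths $P_{uv}$.

(b) We have $\mathbb E(|S|)=n/q\le q$ and $\ell\le q$. Apply (2) with $m=q$.

(c) If $|B(v)|\ge h$, then $|L_v|=|S\cap B(v)|$ has expectation $|B(v)|/q\ge\ell$. Apply (2) with $m=|B(v)|/q$ to each such $v$. ∎
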